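# Excess Semantic Distortion and Posterior Design: Failure of the Strong Converse and Exact Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strategic Gaussian semantic compression, a committed encoder sends a rate-limited message to an MMSE decoder whose objective differs from its own. The encoder's least mean distortion is known. We ask how often a prescribed distortion can be met. For each tolerated failure probability we find the least achievable level, which is the value of a convex program with two entropy budgets. A linear matrix inequality decides whether the strong converse holds, and for a generic full-information encoder it fails at every rate. When the encoder observes its semantic variable, we also determine the exact exponents of failure and of success. The failure exponent is not of Marton's form: under the same generic condition, it jumps from zero to a positive value at the strategic distortion–rate function.

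## I. Introduction

Communication and learning systems are often judged by the fraction of inputs on which they meet a specification. In ordinary rate–distortion (RD) theory, this criterion has the same first-order limit as mean distortion. By the strong converse, giving up on a fixed fraction of blocks does not improve the remaining ones.

Akyol [1] studies a model in which the encoder wants the decoder's output to be near a semantic variable $\Theta=BX+V$, while the decoder outputs $\mathbb E[X\mid M]$. He characterizes the encoder's least mean distortion $D_e(R)$ as a problem of posterior covariance design. In this model no one chooses the reconstruction points directly. Each is the average of all the blocks that share a message, including those on which the encoder has given up. This raises the question of the present paper: *is $D_e(R)$ still a threshold for the probability of meeting a distortion level, and if not, what is that probability?*

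Two mechanisms determine the answer. First, the encoder can use abandoned blocks as *decoys*, assigning them to messages so as to move the conditional means toward its own target. This defeats the strong converse. Second, an atypical block can use a message whose conditional mean is held in place by a much more probable set of blocks, which we call an *anchor*. This improves the error exponent. We show that these two mechanisms are optimal.

The contributions are as follows: (i) the exact distortion–rate function at every fixed excess probability, for every Gaussian observation model; (ii) the exact failure and success exponents when the encoder observes $\Theta$; (iii) a necessary and sufficient condition for the strong converse; (iv) an explicit lower bound on the jump of the failure exponent; and (v) a closed form for proportional semantics, including multimodal observations.

Section II reviews earlier work and Section III states the problem. Section IV contains the results and proofs. Section V applies them to learning systems, Section VI discusses limitations, and Section VII concludes.

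## II. Related Work

### A. Excess Distortion in Rate–Distortion Theory

For cooperative coding, the strong converse and its exponent are classical [2], [3]. The failure exponent is due to Marton [4] for finite alphabets and to Ihara and Kubo [5] for Gaussian sources. It is attained by coding each empirical distribution separately. Marton's exponent can be discontinuous for special discrete sources [6]. For a scalar Gaussian source it rises continuously from zero, and the excess probability at the distortion–rate function tends to $1/2$ [7]. The strong converse is known to fail when only the average codeword length is constrained [8]. All codes here have fixed length.

### B. Strategic Communication and Bayesian Persuasion

Pooling different states to move a receiver's belief is the basic idea of Kamenica and Gentzkow [9], and the decoys below are an instance of it. Quadratic Gaussian persuasion is treated in [10], [11]. Rate constraints appear in [12] for scalar Gaussian sources, in [13], [14] for finite alphabets, and in [1] for the vector semantic model. These works evaluate the encoder by an expected additive loss. Probability criteria have been studied when the *decoder* commits to a codebook [15], [16]. There the reconstruction points do not react to the encoder.

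### C. Coding Techniques

Our construction uses the likelihood encoder of Song, Cuff and Poor [17], with the doubly exponential concentration of Cuff's soft-covering lemma [18]. Our converses use the Gaussian maximum-entropy bound, as in [1], but apply it separately to parts of each posterior.

### D. Summary

The known theory for a committed encoder concerns mean distortion. To our knowledge, neither the fixed-probability limit nor the exponents have been determined before, even for a scalar source.

## III. Problem Formulation

*Notation:* Logarithms are natural. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, with norm $\|\cdot\|$, and $\|\cdot\|_{\rm op}$ for the operator norm. The rate $R>0$ is fixed throughout.

Let $X\sim\mathcal N(0,\Sigma_X)$ and $V\sim\mathcal N(0,\Sigma_V)$ be independent in $\mathbb R^k$, with $\Sigma_X\succ0$, and let $\Theta=BX+V$. The encoder's loss is $(\Theta-\hat X)^\top W_e(\Theta-\hat X)$, where $W_e\succ0$. It observes a centered vector $Z$ that is jointly Gaussian with $(X,\Theta)$. The direct, remote and full-information regimes of [1] are $Z=X$, $Z=\Theta$ and $Z=(X,\Theta)$.

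Replace $Z$ by an equivalent standard Gaussian vector $\xi\in\mathbb R^d$, and define $F,T\in\mathbb R^{k\times d}$ by
$$W_e^{1/2}\,\mathbb E[X\mid Z]=F\xi,\qquad W_e^{1/2}\,\mathbb E[\Theta\mid Z]=T\xi .$$
Collect $n$ independent copies of $\xi$ in a matrix $\Xi\in\mathbb R^{d\times n}$. A rate-$R$ encoder maps $\Xi$ to a message $M$ with at most $e^{nR}$ values, and the decoder outputs $\mathbb E[X^n\mid M]$. Put
$$\Delta_n=\frac1n\big\|T\Xi-F\,\mathbb E[\Xi\mid M]\big\|^2,\qquad p_n(R,D)=\inf\ \mathbb P(\Delta_n>D),$$
where the infimum is over rate-$R$ encoders. For $0\le\epsilon<1$ and $E>0$, define
$$\begin{aligned}
D(R,\epsilon)&=\inf\{D:\ \limsup\nolimits_n p_n(R,D)\le\epsilon\},\\
D^+(R,E)&=\inf\{D:\ p_n(R,D)\le e^{-nE+o(n)}\},\\
D^-(R,E)&=\inf\{D:\ 1-p_n(R,D)\ge e^{-nE-o(n)}\}.
\end{aligned}$$

If $\Theta$ is a function of $Z$, then $\Delta_n$ is exactly the realized semantic distortion. This covers the remote and full-information regimes, and the direct regime with $V=0$. Otherwise, by Chebyshev's inequality, the realized distortion is $\Delta_n+\operatorname{tr}(W_e\Sigma_{\Theta\mid Z})$ plus a term that vanishes in probability, uniformly over encoders. The results for fixed $\epsilon$ therefore hold in every regime after this constant shift.

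We allow randomized encoders, which does not change $p_n$. For an atomless source and finitely many integrable functions, any randomized map into a finite set has a deterministic version with the same integral of each function over each message [19]. Apply this to the constant $1$, the entries of $\Xi$, and the failure indicators of the finitely many reconstruction points.

Finally, set
$$L=T^\top F,\qquad Q=F^\top F,\qquad G=L+L^\top-Q .$$
In these coordinates, the characterization in [1] says that every rate-$R$ encoder has $\mathbb E\Delta_n\ge D_e(R)$, and that this bound is asymptotically attained, where
$$D_e(R)=\|T\|^2-\max\{\operatorname{tr}(GP):\ 0\preceq P\prec I,\ \log\det(I-P)\ge-2R\}.\tag{1}$$

## IV. Main Results

We first identify the empirical moments that a posterior can contain and show how to realize mixtures of them. The three coding theorems follow from these lemmas.

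### A. Posterior Moments

For $d\times d$ matrices $S=S^\top$ and $C$, let
$$J(S,C)=\tfrac12\big(\operatorname{tr}S-d-\log\det(S-CC^\top)\big)$$
if $S\succ CC^\top$, and $J=\infty$ otherwise. Write $J_0(S)=J(S,0)$ and $\mathcal I(H)=J(I,H)$. Then
$$J(S,S^{1/2}H)=J_0(S)+\mathcal I(H).$$
The function $J$ is convex because $\det(S-CC^\top)=\det\left[\begin{smallmatrix}S&C\\C^\top&I\end{smallmatrix}\right]$. Its sublevel sets are compact because $J(S,C)=\frac12\|C\|^2+J_0(S-CC^\top)$. For $\ell\ge0$, define the compact convex sets
$$\mathcal K_\ell=\{(S,C):\ J_0(S)\le\ell,\ J(S,C)\le R+\ell\},\qquad \mathcal C=\{C:\ \mathcal I(C)\le R\}.$$
Thus $\mathcal K_0=\{I\}\times\mathcal C$ and $\mathcal K_\ell=\bigcap_{\ell'>\ell}\mathcal K_{\ell'}$. For $0<t<1$, put $S^{[t]}=tS+(1-t)I$. By convexity, every $(S,C)\in\mathcal K_\ell$ satisfies
$$J_0(S^{[t]})\le t\ell,\qquad J(S^{[t]},tC)\le t(R+\ell).\tag{2}$$

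A *frame* is a matrix $u\in\mathbb R^{d\times n}$ with $uu^\top=nI$. Let $\hat S=\Xi\Xi^\top/n$ and $\hat C(u)=\Xi u^\top/n$. Then $\frac1n\|T\Xi-FAu\|^2=\delta(\hat S,\hat C(u);A)$, where
$$\delta(S,C;A)=\operatorname{tr}(TST^\top)-2\langle TC,FA\rangle+\|FA\|^2 .$$
This expression is affine in $(S,C)$. Also, (1) reads $D_e(R)=\min_{A\in\mathcal C}\delta(I,A;A)$.

**Lemma 1.** *If $O$ is an open neighborhood of $S\succ0$, then $\mathbb P(\hat S\in O)\ge e^{-nJ_0(S)-o(n)}$. For $\ell>0$, uniformly over all random variables $Y$, including $Y=\Xi$,*
$$\mathbb P\big(J_0(\mathbb E[\hat S\mid Y])>\ell\big)\le e^{-n\ell+o(n)}.$$

*Proof.* The Wishart density of $\hat S$ is $e^{-nJ_0(S)}(\det S)^{-(d+1)/2}/z_n$. Since $J_0$ is nonnegative, continuous on its domain and zero at $I$, we have $e^{-o(n)}\le z_n\le z_d<\infty$ for $n\ge d$. This gives the first claim. By Jensen's inequality,
$$\mathbb E\,e^{(n-d)J_0(\mathbb E[\hat S\mid Y])}\le\mathbb E\,e^{(n-d)J_0(\hat S)}=z_d/z_n ,$$
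and Markov's inequality gives the second. ∎

**Lemma 2.** *Let $Y$ take at most $2e^{nR}$ values, let $u_Y$ be a frame determined by $Y$, and put $(S_Y,C_Y)=\mathbb E[(\hat S,\hat C(u_Y))\mid Y]$. For $\ell>0$, uniformly over these choices,*
$$\mathbb P\big((S_Y,C_Y)\notin\mathcal K_\ell\big)\le e^{-n\ell+o(n)}.$$

*Proof.* Given $Y=y$, the law of $\Xi$ has density at most $1/\mathbb P(Y=y)$ relative to the prior. Its relative entropy therefore satisfies
$$\tfrac{nd}2\log2\pi+\tfrac n2\operatorname{tr}S_y-h(\Xi\mid Y=y)\le-\log\mathbb P(Y=y).$$
The columns of $\Xi-C_yu_y$ have average conditional second moment $S_y-C_yC_y^\top$. Hence
$$h(\Xi\mid Y=y)\le\tfrac n2\log\det\big(2\pi e(S_y-C_yC_y^\top)\big),$$
and so $nJ(S_y,C_y)\le-\log\mathbb P(Y=y)$. The values $y$ with $J(S_y,C_y)>R+\ell$ thus have total probability at most $2e^{-n\ell}$. Lemma 1 handles the constraint on $J_0$. ∎

In the converses we factor $\mathbb E[\Xi\mid M]=A_Mu_M$, with $u_M$ a frame. Whenever $Y$ determines $M$, we take $u_Y=u_M$. Then
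$$C_M=A_M,\qquad \mathbb E[\Delta_n\mid Y]=\delta(S_Y,C_Y;A_M).\tag{3}$$

For achievability, fix $\eta\in(0,1)$. A *plan* is a finite set of components, partitioned into classes. The decoder will be told the class but not the component. Component $i$ consists of a pair $(S_i,C_i)$ with $J(S_i,C_i)<\infty$ and measurable weights $w_{i,n}(S)\ge0$ that vanish unless $\|S-S_i\|<\eta$. Its *mass* is $m_{i,n}=\mathbb E\,w_{i,n}(\hat S)$. We require the following.

- **(P1)** $\sum_iw_{i,n}\le1$ for large $n$.
- **(P2)** $\limsup_n\frac1n\log\sup_Sw_{i,n}(S)+J(S_i,C_i)-J_0(S_i)<R$ for each $i$.
- **(P3)** Each class has total mass at least $e^{-O(n)}$, and the mass-weighted average of its matrices $C_i$ converges. We denote by $A_i$ this limit for the class containing $i$.

**Lemma 3.** *For every plan there are rate-$R$ encoders that generate a private label $\iota$, equal to a component or to $\varnothing$, such that for large $n$*
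$$\mathbb P(\iota=i)\ge(1-o(1))m_{i,n}-\theta_n,\qquad \mathbb P(\iota=\varnothing)\le2\Big(1-\sum_im_{i,n}\Big)+\theta_n,$$
$$\Delta_n\le\delta(S_i,C_i;A_i)+c\sqrt\eta\quad\text{on }\{\iota=i\}.$$
*Here $\theta_n$ decays faster than every exponential, and $c$ depends only on $F$, $T$ and an upper bound on $\max_i\|S_i\|$.*

*Proof. Step 1: the codebook.* Let $H_i=S_i^{-1/2}C_i$. For fixed $\Xi$ of full rank and a uniformly random frame $u$, the matrix $\hat H=\hat S^{-1/2}\hat C(u)$ is distributed as the $d\times d$ corner of a Haar orthogonal matrix. For $n>2d$, its density is proportional to $\det(I-HH^\top)^{(n-2d-1)/2}$ on $\{\|H\|_{\rm op}<1\}$ [20, Ch. 7]. Hence
$$v_{i,n}:=\mathbb P(\|\hat H-H_i\|<\eta)\ge e^{-n\mathcal I(H_i)-o(n)}.$$
Define
$$f_i(\Xi,u)=w_{i,n}(\hat S)\,\mathbf 1\{\|\hat H-H_i\|<\eta\}/v_{i,n},\qquad f=\sum_if_i,\qquad w=\sum_iw_{i,n}(\hat S).$$
The average of $f$ over $u$ is $w$. By (P2), $f\le e^{n(R-\gamma)}$ for some $\gamma>0$ and all large $n$.

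Let $\kappa$ be the number of classes. Draw $N=\lfloor(e^{nR}-1)/\kappa\rfloor$ independent uniform frames $u_r$, and set
$$\zeta(\Xi)=1-w+\frac1N\sum_{r=1}^Nf(\Xi,u_r).$$
For each $\Xi$, Bernstein's inequality bounds the probability of $|\zeta-1|>1/n$ by $2\exp(-Ne^{-n(R-\gamma)}/(3n^2))$. By Fubini's theorem we can fix the frames so that the set $\mathcal G=\{\Xi:|\zeta-1|\le1/n\}$ has doubly exponentially small complement. Put $\theta_n=e^{nR}\,\mathbb P(\Xi\notin\mathcal G)$.

*Step 2: the encoder.* On $\mathcal G$, choose $(\iota,r)=(i,r)$ with probability $f_i(\Xi,u_r)/(N\zeta)$, and $\iota=\varnothing$ with probability $(1-w)/\zeta$. Off $\mathcal G$, set $\iota=\varnothing$. Send $r$ and the class of $\iota$, or a single null message if $\iota=\varnothing$. The bound on $\mathbb P(\iota=\varnothing)$ is immediate.

*Step 3: the posteriors.* Let $\mu_{i,r}$ be the prior law of $\Xi$ multiplied by $f_i(\cdot,u_r)/N$. By rotation invariance its mass does not depend on the frame, so it equals $m_{i,n}/N$. The actual measure of $\Xi$ on the event that $(i,r)$ is chosen is $(\mathbf 1_{\mathcal G}/\zeta)\mu_{i,r}$. The total variation norm of the difference is at most
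$$\frac1N\Big(\frac{m_{i,n}}{n-1}+\theta_n\Big).\tag{4}$$
Summing over $r$ gives the bound on $\mathbb P(\iota=i)$.

The reflection $\Xi\mapsto\Xi(2u_r^\top u_r/n-I)$ preserves the prior, $\hat S$ and $\hat C(u_r)$, and hence $\mu_{i,r}$. The normalized mean of $\mu_{i,r}$ is therefore $\bar Cu_r$, where $\bar C$ is its average of $\hat C(u_r)$. On its support, $\|\Xi\|=O(\sqrt n)$ and $\|\hat C(u_r)-C_i\|=O(\sqrt\eta)$, because $\|\hat S^{1/2}-S_i^{1/2}\|_{\rm op}\le\sqrt\eta$.

By (P3), the error (4) is negligible relative to the probability of the message. So every non-null message has conditional mean within $(O(\sqrt\eta)+o(1))\sqrt n$ of $A_iu_r$, uniformly in $r$. The distortion bound follows because $\delta$ is Lipschitz on bounded sets. ∎

We will use one kind of component repeatedly. Let $\ell>0$, $(S,C)\in\mathcal K_\ell$ and $0<t<s\le1$. Let $O$ be the $\eta$-ball about $S^{[t]}$. The *thin component* at $(S^{[t]},tC)$ of mass $e^{-ns\ell}$ has weight
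$$w_n=e^{-ns\ell}\,\mathbf 1_O/\mathbb P(\hat S\in O).$$
By Lemma 1 and (2), $\sup w_n\to0$, and the left side of (P2) is at most $J(S^{[t]},tC)-s\ell\le tR$.

### B. Fixed Excess Probability: Decoys

**Theorem 1.** *For $0\le\epsilon<1$,*
$$D(R,\epsilon)=\min_{C_1,C_0\in\mathcal C}\ \delta\big(I,C_1;\,(1-\epsilon)C_1+\epsilon C_0\big).\tag{5}$$
*Equivalently, let $\mathbf T=[T\ \ 0]$, $\mathbf F=[(1-\epsilon)F\ \ \epsilon F]$ and $\mathbf G_\epsilon=\mathbf T^\top\mathbf F+\mathbf F^\top\mathbf T-\mathbf F^\top\mathbf F$. Then*
$$D(R,\epsilon)=\|T\|^2-\max\Big\{\operatorname{tr}(\mathbf G_\epsilon\mathbf P):\ \mathbf P=\begin{bmatrix}P_1&*\\ *&P_0\end{bmatrix}\succeq0,\ \ P_j\prec I,\ \ \log\det(I-P_j)\ge-2R\ \ (j=0,1)\Big\}.\tag{6}$$

*Proof. Achievability:* Fix $C_1,C_0\in\mathcal C$ and $t<1$. Use one class with components $(I,tC_1)$ and $(I,tC_0)$, whose weights are $1-\epsilon$ and $\epsilon$ on the $\eta$-ball about $I$. This is a plan, with limit $t((1-\epsilon)C_1+\epsilon C_0)$. By Lemma 3, the first component is used with probability at least $1-\epsilon-o(1)$. Let $\eta\to0$ and $t\to1$.

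*Converse:* Suppose $\mathbb P(\Delta_n>D)\le\epsilon+o(1)$, and fix $\epsilon'\in(\epsilon,1)$ and $\ell>0$. Call a message good if its conditional failure probability is at most $\epsilon'$. By Markov's inequality, the total probability of good messages is bounded away from zero.

Using extra randomization, choose an event $\mathcal A\subseteq\{\Delta_n\le D\}$ whose conditional probability is exactly $1-\epsilon'$ for each good message. Apply Lemma 2 to $Y=(M,\mathbf 1_{\mathcal A})$. For large $n$, some good message $m$ has both of its conditional pairs $(S_1,C_1)$ and $(S_0,C_0)$ in $\mathcal K_\ell$. By (3),
$$A_m=(1-\epsilon')C_1+\epsilon'C_0,\qquad\delta(S_1,C_1;A_m)\le D.$$
Let $\ell\downarrow0$ and $\epsilon'\downarrow\epsilon$. By compactness, the right side of (5) is at most $D$.

*Equivalence:* Let $\mathbf C$ be $C_1$ stacked on $C_0$. The objective in (5) equals $\|T\|^2-\operatorname{tr}(\mathbf G_\epsilon\mathbf C\mathbf C^\top)$. Conversely, any feasible $\mathbf P$ factors in this way with $2d$ columns. Multiply $\mathbf C$ on the right by a $2d\times d$ matrix with orthonormal columns whose span contains the row space of $(1-\epsilon)C_1+\epsilon C_0$. This preserves the objective and can only decrease each $C_jC_j^\top$. ∎

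At $\epsilon=0$, (5) gives $D_e(R)$. We define $D(R,1)$ by (5), which makes $D(R,\cdot)$ continuous and nonincreasing on $[0,1]$. Formula (6) holds at $\epsilon=1$ as well.

### C. Exponents of Failure and Success: Anchors

For $S\succ0$, define
$$\Phi(S)=\min_{C,\,S',\,A}\ \max\big\{\delta(S,C;A),\ \delta(S',A;A)\big\}\quad\text{subject to}\quad(S,C),\,(S',A)\in\mathcal K_{J_0(S)}.\tag{7}$$
Here blocks with empirical covariance $S$ use messages whose means are fixed by anchor blocks with covariance $S'$. The anchors must be at least as probable, and they must meet the distortion level too.

**Theorem 2.** *For every $E>0$,*
$$D^+(R,E)=\sup\{\Phi(S):\ J_0(S)\le E\}.$$

*Proof. Achievability:* Denote the supremum by $D^*$, and fix $t<1$ and $\eta$. Let $A^\star\in\mathcal C$ attain $D_e(R)=\Phi(I)$. The first class has the single component $(I,tA^\star)$ and serves the $\eta$-ball $O_0$ about $I$.

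Now take $S$ in the compact set $\{J_0\le E\}\setminus O_0$. Put $\ell=J_0(S)>0$, and let $(C,S',A)$ attain (7). Choose an open neighborhood $O_S$ of $S$, inside the $\eta$-ball about $S$, on which $J_0>t^{1/4}\ell$. Select a finite subcover. For each selected $S$, form a class with two components:

- a serving component at $(S,tC)$, whose weight is supported in $O_S$;
- an anchor, namely the thin component at $(S'^{[t]},tA)$ of mass $e^{-n\sqrt t\,\ell}$.

Make $O_0$ and the selected sets $O_S$ disjoint, keeping $O_0$ intact. Let $a_n(\cdot)$ be the total anchor weight, which tends to zero uniformly. Give the first component and each serving component the weight $1-a_n$ on its own set.

Then (P1) and (P2) hold. By Lemma 1, each serving mass is at most $e^{-nt^{1/4}\ell+o(n)}$, which is negligible relative to the mass of its anchor. So (P3) holds, with limit $tA$ for that class.

The total weight is one on $\{J_0\le E\}$, so Lemmas 1 and 3 give $\mathbb P(\iota=\varnothing)\le e^{-nE+o(n)}$. All the pairs lie in the fixed compact set $\mathcal K_E$. Therefore
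$$\Delta_n\le D^*+O(1-t)+O(\sqrt\eta)\quad\text{whenever }\iota\ne\varnothing,$$
with constants independent of $t$ and $\eta$. Let $\eta\to0$ and $t\to1$.

*Converse:* Suppose $\mathbb P(\Delta_n>D)\le e^{-nE+o(n)}$. Fix $S$ and $\ell$ with $J_0(S)<\ell<E$, and fix $\tau>0$. By Lemma 1, the event
$$\mathcal A=\{\Delta_n\le D,\ \|\hat S-S\|<\tau\}$$
has probability at least $e^{-nJ_0(S)-o(n)}$.

For every $q<\infty$, Jensen's inequality bounds the $L^q$ norm of $\Delta_n$ uniformly in $n$ and in the encoder. The Markov and Hölder inequalities then give, for $q$ large enough,
$$\mathbb P\big(\mathbb E[\Delta_n\mid M]>D+\tau\big)\le\tau^{-1}\,\mathbb E(\Delta_n-D)_+\le O(1)\,\mathbb P(\Delta_n>D)^{1-1/q}\le e^{-n\ell+o(n)}.$$
Apply Lemma 2 to $M$ and to $Y=(M,\mathbf 1_{\mathcal A})$. All three exceptional events are exponentially less probable than $\mathcal A$, so some outcome in $\mathcal A$ avoids them. By (3), at this outcome $(S_Y,C_Y)$ and $(S_M,A_M)$ lie in $\mathcal K_\ell$, and
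$$\|S_Y-S\|\le\tau,\qquad\delta(S_Y,C_Y;A_M)\le D,\qquad\delta(S_M,A_M;A_M)\le D+\tau .$$
Let $\tau\downarrow0$ and $\ell\downarrow J_0(S)$. Compactness gives $\Phi(S)\le D$. If $J_0(S)=E$, apply this to $S^{[t]}$ and pass to a convergent subsequence of minimizers as $t\to1$. ∎

**Theorem 3.** *For every $E>0$,*
$$D^-(R,E)=\min\{\delta(S,C;A):\ (S,C),\,(S',A)\in\mathcal K_E\}.$$

*Proof. Achievability:* Use one class with two thin components. The first is at $(S^{[t]},tC)$ and has mass $e^{-nE}$. The second is at $(S'^{[t]},tA)$ and has mass $e^{-n\sqrt tE}$. The class limit is $tA$. By Lemma 3, $\Delta_n\le\delta(S^{[t]},tC;tA)+c\sqrt\eta$ with probability at least $(1-o(1))e^{-nE}$. Let $\eta\to0$ and $t\to1$.

*Converse:* Suppose that $\mathcal A=\{\Delta_n\le D\}$ has probability at least $e^{-nE-o(n)}$, and let $\ell>E$. Apply Lemma 2 to $M$ and to $Y=(M,\mathbf 1_{\mathcal A})$. Some outcome in $\mathcal A$ has both $(S_Y,C_Y)$ and $(S_M,A_M)$ in $\mathcal K_\ell$. There $\delta(S_Y,C_Y;A_M)\le D$ by (3). Let $\ell\downarrow E$. ∎

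**Remark 1.** All three converses remain valid along subsequences. As $E\downarrow0$, compactness gives $D^-(R,E)\to D(R,1)$. The choice $S'=S$, $A=C=S^{1/2}A^\star$ in (7) gives $D^+(R,E)\to D_e(R)$. Hence there are three phases.

| Level | Behavior of $p_n(R,D)$ |
|---|---|
| $D>D_e(R)$ | tends to $0$ exponentially |
| $D(R,1)<D<D_e(R)$ | bounded away from $0$ and $1$ for large $n$ |
| $D<D(R,1)$ | tends to $1$ exponentially |

The strong converse holds exactly when the middle phase is empty. If $T=F$, then $\delta(S,C;A)=\delta(S,C;C)+\|F(C-A)\|^2$. In that case $A=C$ is optimal in all three theorems, and the cooperative formulas are recovered.

### D. The Strong Converse and the Jump of the Exponent

Assume that $G$ has a positive eigenvalue, so that the mean-optimal encoder communicates. Let $\lambda_i$ be the eigenvalues of $G$, and let the water level $\nu>0$ solve $\sum_{\lambda_i>\nu}\log(\lambda_i/\nu)=2R$. Obtain $\Lambda$ from $G$ by raising every eigenvalue below $\nu$ to $\nu$. The semantic waterfilling solution of [1] is
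$$P^\star=I-\nu\Lambda^{-1},\qquad A^\star=(P^\star)^{1/2},\qquad\text{and it satisfies}\quad GA^\star=\Lambda A^\star .$$
Concavity of $\log\det$ at $I-P^\star$ gives
$$\langle C,\Lambda C\rangle\le\operatorname{tr}(\Lambda P^\star)=\operatorname{tr}(GP^\star)\qquad\text{for all }C\in\mathcal C.\tag{8}$$

**Theorem 4.**

*(a) The strong converse holds at rate $R$ if and only if, for some $\beta\in[0,1]$,*
$$\begin{bmatrix}\beta\Lambda&-L\\-L^\top&Q+(1-\beta)\Lambda\end{bmatrix}\succeq0.\tag{9}$$

*(b) Suppose that $LA^\star$ is not a scalar multiple of $GA^\star$. Then $D(R,\epsilon)<D_e(R)$ for every $\epsilon>0$, and consequently $p_n(R,D_e(R))\to0$. Moreover, $D^\circ:=\min_{C\in\mathcal C}\delta(I,C;A^\star)$ is smaller than $D_e(R)$, and*
$$D^+(R,E)=D_e(R)\qquad\text{for}\quad0<E\le E_0:=\frac{\big(\sqrt{D_e(R)}-\sqrt{D^\circ}\big)^2}{2\|T\|_{\rm op}^2}.$$

Under (b), therefore, every level above $D_e(R)$, however close, can be met with failure probability at most $e^{-nE_0+o(n)}$.

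*Proof.* (a) If (9) holds, then by (8), for all $C,A\in\mathcal C$,
$$2\langle C,LA\rangle-\langle A,QA\rangle\le\beta\langle C,\Lambda C\rangle+(1-\beta)\langle A,\Lambda A\rangle\le\operatorname{tr}(GP^\star).$$
Hence $D(R,1)=D_e(R)$.

Conversely, suppose $D(R,1)=D_e(R)$. Then the matrix $\mathbf P^\star$ with all four blocks equal to $P^\star$ solves (6) at $\epsilon=1$. A small multiple of the identity is strictly feasible, so the KKT conditions apply. Since $(I-P^\star)^{-1}=\Lambda/\nu$, they give $\beta_1,\beta_0\ge0$ such that
$$\mathbf M:=\operatorname{blkdiag}(\beta_1\Lambda,\beta_0\Lambda)-\mathbf G_1\succeq0,\qquad\operatorname{tr}(\mathbf M\mathbf P^\star)=0.$$
The last trace equals $(\beta_1+\beta_0-1)\operatorname{tr}(GP^\star)$. Thus $\beta_1+\beta_0=1$, and $\mathbf M\succeq0$ is (9).

(b) The boundary of $\mathcal C$ is smooth at $A^\star$, with outer normal $\nabla\mathcal I(A^\star)=GA^\star/\nu\ne0$. In (5), fix $C_1=A^\star$. The gradient with respect to $C_0$ at $A^\star$ is $-2\epsilon(G-L)A^\star$, which is not parallel to the normal. So $C_0=A^\star$ is not a minimizer, and $D(R,\epsilon)<D_e(R)$. Likewise, $C\mapsto\delta(I,C;A^\star)$ has gradient $-2LA^\star$, so $D^\circ<D_e(R)$.

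Let $C^\circ$ attain $D^\circ$. In (7), take $(S',A)=(I,A^\star)$ and $C=S^{1/2}C^\circ$. The second term of the maximum is $D_e(R)$. The first equals $\mathbb E\|TS^{1/2}\xi-FA^\star U\|^2$, where $\xi$ and $U$ are standard Gaussian vectors with cross-covariance $C^\circ$. By Minkowski's inequality, its square root is at most
$$\sqrt{D^\circ}+\|T\|_{\rm op}\|S^{1/2}-I\|\le\sqrt{D^\circ}+\|T\|_{\rm op}\sqrt{2J_0(S)},$$
where we used $(s-1)^2\le s^2-1-2\log s$. Thus $\Phi(S)\le D_e(R)$ whenever $J_0(S)\le E_0$. Since $\Phi(I)=D_e(R)$, Theorem 2 completes the proof. ∎

**Corollary 1.**

*(i) In the full-information regime, suppose that $\Sigma_V\succ0$ and that $\Sigma_\Theta-\Sigma_XB^\top$ is nonsingular. The latter is automatic for $B=I$. Then the conclusions of Theorem 4(b) hold at every rate.*

*(ii) Suppose that $d=k$ and that all modes are active, meaning $G\succ\nu I$. This is the interior case of the direct and remote regimes. The strong converse holds if and only if $\mathbb E[\Theta\mid Z]=b\,\mathbb E[X\mid Z]$ for a scalar $b\ge1$. If the two conditional means are not proportional, the conclusions of Theorem 4(b) hold.*

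*Proof.* (i) The matrix $[T^\top\ F^\top]$ is invertible. Hence $G=T^\top F+F^\top(T-F)$ is congruent to $\left[\begin{smallmatrix}0&I\\I&-I\end{smallmatrix}\right]$ and has a positive eigenvalue.

Suppose $LA^\star=\alpha GA^\star$. By the same invertibility, $(1-\alpha)FA^\star=0$ and $\alpha(T-F)A^\star=0$. Since $\operatorname{tr}(GP^\star)>0$, we have $FA^\star\ne0$. So $\alpha=1$ and $(T-F)A^\star=0$. The columns of $GA^\star=T^\top FA^\star$ lie in the range of $A^\star$, whence $(T-F)T^\top FA^\star=0$. This is impossible, because
$$(T-F)T^\top=W_e^{1/2}(\Sigma_\Theta-\Sigma_XB^\top)W_e^{1/2}$$
is nonsingular.

(ii) Here $A^\star$ and $F$ are invertible, and $\Lambda=G$. If $LA^\star=\alpha GA^\star$, then $L=\alpha G$ and $Q=(2\alpha-1)G$. It follows that $L=bQ$ for a scalar $b$, that is, $T=bF$.

When $T=bF$, we have $G=(2b-1)Q$ with $b>1/2$. Writing $x=\beta(2b-1)$, condition (9) becomes $x(2b-x)\ge b^2$, that is, $x=b$. This is possible with $\beta\le1$ exactly when $b\ge1$. ∎

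**Remark 2.** Coding each empirical covariance separately, as in [4], corresponds to forcing $(S',A)=(S,C)$ in (7). At $S=s^2I$ this gives $s^2D_e(R)$, so the resulting level exceeds $D_e(R)$ for every $E>0$. Under Theorem 4(b), that approach is strictly suboptimal.

For example, take $Z=X\sim\mathcal N(0,I_2)$, $W_e=I$ and $V=0$, and let $B$ be the rotation by $\phi\in(0,\pi/3)$. Then $D^\circ=2e^{-R}$ and
$$E_0=\Big(\sqrt{e^{-R}+2(1-\cos\phi)(1-e^{-R})}-e^{-R/2}\Big)^2 .$$
At $\phi=\pi/4$ and one bit per component, $E_0>0.1$.

**Remark 3.** In the remaining case $G\preceq0$, silence is mean-optimal, and the strong converse holds if and only if $L=0$. Sufficiency is clear from (5). If $L\ne0$ and $\epsilon>0$, take $C_1=xI$ and choose $C_0$ so that $(1-\epsilon)C_1+\epsilon C_0=x^2L^\top$. For small $x>0$ this is feasible, and it improves on silence by $2x^3\|L\|^2-O(x^4)$.

## V. Implications in Learning Systems

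### A. Multimodal Encoders with Proportional Semantics

Suppose that $B=bI$, and that the encoder observes $X$ or any collection of noisy Gaussian modalities of $X$ that are independent of $V$. Then $T=bF$. Let
$$g(R)=\max_{C\in\mathcal C}\|FC\|^2,\qquad D_{\rm co}(R)=\|T\|^2-b^2g(R).$$
The second quantity is the ordinary distortion–rate function of $T\xi$, which the encoder would attain with a fully cooperative decoder.

**Corollary 2.** *If $T=bF$, then*
$$D(R,\epsilon)=\|T\|^2-g(R)\max_{0\le x\le1}\Big\{b^2x^2-\big(|b-1+\epsilon|\,x-\epsilon\big)_+^2\Big\}.$$
*In particular,*
$$D(R,\epsilon)=D_{\rm co}(R)+g(R)\cdot\begin{cases}(b-1)^2,&b\ge1,\\(1-b-2\epsilon)_+^2,&\tfrac12\le b\le1.\end{cases}$$

*Proof.* The objective in (5) equals
$$\|T\|^2-b^2\|FC_1\|^2+\|(b-1+\epsilon)FC_1-\epsilon FC_0\|^2 .$$
If $\|FC_1\|=x\sqrt{g(R)}$, the last term is at least $g(R)(|b-1+\epsilon|x-\epsilon)_+^2$. Equality holds when $C_1$ and $C_0$ are suitable multiples of a maximizer of $\|FC\|$. For $b\ge\frac12$ we have $|b-1+\epsilon|\le b$, so $x=1$ is optimal. ∎

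For $\frac12\le b\le1$, sacrificing a fraction $(1-b)/2$ of the blocks thus removes the whole cost of misalignment on the others. This fraction depends neither on the rate nor on the modalities.

### B. Pass Rates and Information Budgets

Akyol [1] interprets model capacity as a rate budget. Under misalignment, the mean distortion has a floor that no budget removes. A pass-rate criterion can be met below this floor.

Take a unit-variance scalar source, observed directly, with $\Theta=\frac34X$, $W_e=1$ and a rate of two bits. The least mean distortion is $24/256$, and it is still $16/256$ at infinite rate. By Corollary 2, any level above $9/256$ can be met on $7/8$ of the blocks.

The decoder pays for this. In the code of Theorem 1, its mean squared error is asymptotically $121/256$, compared with $16/256$ under the mean-optimal code. On decoy blocks its error is almost three times the prior variance, although its output is exactly the conditional mean.

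Large misses are also unavoidable for the encoder. If a code exceeds a level $D<D_e(R)$ with probability $p$, then $\mathbb E\Delta_n\ge D_e(R)$ forces
$$\mathbb E[\Delta_n\mid\Delta_n>D]\ge D+\frac{D_e(R)-D}{p}.$$

## VI. Discussion and Future Directions

### A. Posterior Mixtures as the Design Variable

Mean distortion depends on a code only through its average posterior covariance. Excess probability also depends on how each posterior divides into parts that the decoder cannot tell apart. Theorems 1–3 show that two parts per message suffice, and that each part must satisfy its own entropy constraint.

### B. Modeling Assumptions and Limitations

When $\Theta$ contains noise that the encoder does not observe, Theorems 2 and 3 concern $\Delta_n$ only. We have not determined the exponents of the full realized distortion in that case.

The converses use the bound on the number of messages. If only mutual information is constrained, as in the compute model of [1], the constructions remain admissible but need not be optimal.

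The speed at which $p_n(R,D_e(R))$ vanishes under Theorem 4(b) is open, as is the extension to non-Gaussian sources.

## VII. Conclusion

We determined how often a committed Gaussian encoder can meet a semantic distortion level against an MMSE decoder. The strategic distortion–rate function remains the threshold for vanishing failure probability. For a generic full-information encoder, however, levels slightly below it can still be met with high probability, and all levels above it can be met with a failure exponent bounded away from zero.
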